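# Iterated-Logarithm Switching Cost for SARSA with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA changes its behavior policy after every sample. Its fitted variant changes the policy once every $B$ samples, and the best guarantee we know of uses logarithmically many changes. We determine how many changes are needed to learn the SARSA fixed point from a single trajectory, with a continuous state space, linear function approximation and a Lipschitz policy improvement operator. The answer is the iterated logarithm $\log^* n$, up to an additive $\mathcal O(1)$ term. We give an on-line algorithm that changes its policy at most $\log^* n+6$ times in the first $n$ steps and has mean square error $\mathcal O(1/n)$ for all $n$. Conversely, every learner whose worst-case error is within polylogarithmic factors of $1/n$ makes $\log^* n-\mathcal O(1)$ changes almost surely, even in environments whose states are i.i.d. If $n$ is known in advance, exactly one change is needed. Fitted SARSA itself needs $\Omega(\log n)$ policy improvements.

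## 1 Introduction

SARSA [1] estimates the action-value function of a policy that is itself computed from the estimate. With linear function approximation, its limit $\theta^*$ depends on the stationary distribution of the unknown policy $\pi_{\theta^*}$. The algorithm samples approximately from this distribution by continually replacing its behavior policy. It converges if the policy improvement operator has a small Lipschitz constant [2, 3].

Under this condition, Zou, Xu and Liang [4] bounded the mean square error after $n$ samples by $\mathcal O(\log^3 n/n)$. They also introduced fitted SARSA, which holds the policy fixed for $B$ steps at a time. For each fixed $B$, it has the same rate with only $n/B$ policy improvements. This suggests a question that, to our knowledge, has not been asked:

*How many times must the behavior policy change for any algorithm to learn $\theta^*$ at the optimal rate?*

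The question measures how much of SARSA's on-policy nature is necessary. Two plausible answers turn out to be wrong. One is zero, since a fixed exploratory policy could be corrected by importance weights. The other is order $\log n$, since each policy improvement contracts the error by a constant factor.

### 1.1 Contributions

Let $\log^* n$ be the number of times the natural logarithm must be applied to $n$ to reach a value at most $1$.

**SARSA with $\log^* n+6$ switches.** We add importance weights over a sliding window to the fitted step. Under the assumptions of [4], the resulting algorithm has error $\mathcal O(1/n)$ with at most $\log^* n+6$ policy changes (Theorem 1). The leading term is linear in the mixing time and has no logarithmic factor.

**A matching lower bound.** Every learner with a nearly optimal rate makes $\log^* n-\mathcal O(1)$ changes (Theorem 2). The learner may randomize, use arbitrary stationary policies, choose its switching times from the data, and know the reward function.

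**Known horizon and fitted SARSA.** If $n$ is known, one change after $\operatorname{polylog} n$ samples suffices. Stopping all changes after $o(\log n)$ samples costs a power of $n$ (Theorem 3). Unweighted fitted SARSA needs $\Omega(\log n)$ improvements under every deterministic schedule (Theorem 4).

### 1.2 Related Work

**Finite-sample analysis for SARSA.** The analysis in [4] extends that of TD learning in [5]. Later work treats large Lipschitz constants [6] and implicit updates [7]. The closest result is due to Mangold, Berthier and Moulines [8]. Their contraction bound for a block of updates gives error $\delta$ with $\mathcal O(\log\frac1\delta)$ policy improvements and $\mathcal O(\frac1\delta\log\frac1\delta)$ samples. We use the error decomposition and the delayed-iterate argument of [4, 5].

**Decision-dependent distributions.** Infrequent deployment is studied in performative prediction [9], where Drusvyatskiy and Xiao [10] retain sample efficiency with logarithmically many deployments. In SARSA, the parameter affects the data only through known action probabilities. Our algorithm exploits this structure.

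**Limited adaptivity.** Near-optimal regret in tabular episodic problems requires order $\log\log n$ switches [11]. An iterated logarithm of the number of arms appears in the round complexity of best-arm identification [12]. Both concern exploration among competing actions. Our lower bound has two actions and one parameter, and it comes from the memory of the environment.

**Off-policy evaluation.** Products of action likelihood ratios are classical [13]. Truncating them to a window is the partial-history importance weighting of Hu and Wager [14]. They also showed that the parametric rate is unattainable in mixing partially observed models at a fixed level of overlap. Our lower bound shares their principle that long action histories hide information. It applies, however, to policies that the learner chooses adaptively and drives toward an unknown target. Hiding a latent state behind a random labeling of a large state space is also a known device; see [15].

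## 2 Preliminaries

### 2.1 Markov Decision Process

The MDP has state space $\mathcal X\subset\mathbb R^d$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, kernel $\mathsf P$, reward $r(x,a)\in[0,r_{\max}]$ and discount factor $\gamma\in[0,1)$. The initial distribution is arbitrary. Write $Z_t=(X_t,A_t)$ and $r_t=r(Z_t)$. Let $\mathcal F_t$ be generated by $Z_0,\dots,Z_t$ and the learner's random seed.

A *learner* chooses $A_0$. At each time $t$, it then chooses an $\mathcal F_t$-measurable estimate $\hat\theta_t$ and an $\mathcal F_t$-measurable stationary policy $b_t$, and draws $A_{t+1}\sim b_t(\cdot|X_{t+1})$. Its *switching cost* is
$$S_n=\#\{1\le t\le n: b_t\ne b_{t-1}\}.$$

### 2.2 Linear Function Approximation

Let $Q_\theta=\phi^T\theta$, where $\|\phi(x,a)\|\le1$ and $\|\cdot\|$ is the Euclidean norm. A policy improvement operator $\Gamma$ gives $\pi_\theta=\Gamma(Q_\theta)$. Put $\Theta=\{\theta\in\mathbb R^N:\|\theta\|\le R\}$ and $G=r_{\max}+2R$. The SARSA direction is
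$$g_t(\theta)=\phi(Z_t)\big(r_t+\gamma\phi^T(Z_{t+1})\theta-\phi^T(Z_t)\theta\big).$$
It is $2$-Lipschitz, and its norm on $\Theta$ is at most $G$.

**Assumption 1.** There is $C>0$ such that $|\pi_\theta(a|x)-\pi_{\theta'}(a|x)|\le C\|\theta-\theta'\|$ for all $x,a$ and all $\theta,\theta'\in\Theta$.

**Assumption 2.** There are $m\ge1$ and $\rho\in(0,1)$ such that, for every $\theta\in\Theta$, the state chain under $\pi_\theta$ has an invariant law $\mathsf P_\theta$ with
$$\sup_x d_{TV}\big(\mathbb P(X_t\in\cdot\,|X_0=x),\mathsf P_\theta\big)\le m\rho^t\quad\text{for all }t\ge 0.$$

Let $\bar g(\theta)$ be the mean of $g_t(\theta)$ in the stationary chain under $\pi_\theta$.

**Assumption 3.** There are $\theta^*\in\Theta$ and $w>0$ such that $\bar g(\theta^*)=0$ and $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-w\|\theta-\theta^*\|^2$ on $\Theta$.

The first two assumptions are made in [4]. The third follows from the condition on $C$ imposed there [4, Lemma 4]. Our upper bounds use only Assumptions 1–3. The instances in our lower bounds also satisfy the stronger condition of [4].

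The mixing time enters through
$$\kappa_i=\min\{1,2m\rho^{i-1}\},\qquad \tau=1+2\sum_{i\ge0}\kappa_i=\mathcal O\Big(\frac{1+\log m}{1-\rho}\Big).$$
In the upper bounds, constants $c$ and all asymptotic notation depend only on $(m,\rho,C,R,r_{\max},w,|\mathcal A|)$.

## 3 Finite-Sample Analysis for Rarely Switching SARSA

### 3.1 SARSA with a Weighted Fitted Step

Suppose that $b_t=b$ during a stage $s\le t<T$. Given a closed convex set $\mathcal K\subseteq\Theta$, a point $\theta_s\in\mathcal K$ and a window length $H\ge1$, the procedure $\mathrm{Fit}(\theta_s,\mathcal K,H)$ keeps $\theta_t=\theta_s$ up to time $s+H$. For $s+H\le t<T$, it sets
$$\theta_{t+1}=\mathrm{proj}_{\mathcal K}\Big(\theta_t+\frac{W_t(\theta_t)g_t(\theta_t)}{w(t+1)}\Big),\qquad W_t(\theta)=\prod_{j=t-H+1}^{t+1}\frac{\pi_\theta(A_j|X_j)}{b(A_j|X_j)}.\tag{1}$$

The stages are given by $t_0=0$, $t_1=3$ and
$$t_{k+1}=\max\Big\{t_k^3,\ \big\lceil\exp\exp\big((\log t_k)^{1/3}\big)\big\rceil\Big\},\qquad k\ge1.$$
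Put $\ell_k=\log t_{k+1}$ and $\varepsilon_k=\ell_k^{-3}$.

> **Algorithm 1: Rarely Switching SARSA**
>
> **Initialization:** $\vartheta_0=\hat\theta_0=0$, and $A_0$ is arbitrary.
>
> **Method:** For $k=0,1,2,\dots$:
>
> 1. **Policy improvement.** Use $b=(1-\varepsilon_k)\pi_{\vartheta_k}+\varepsilon_k/|\mathcal A|$ for $t_k\le t<t_{k+1}$.
> 2. Let $\mathcal K_k=\{\theta\in\Theta:\|\theta-\vartheta_k\|\le\varepsilon_k/(C|\mathcal A|)\}$.
> 3. **Pilot fit.** Run $\mathrm{Fit}(\vartheta_k,\Theta,\lceil\sqrt{\ell_k}\rceil)$. Its last iterate is $\vartheta_{k+1}$.
> 4. **Main fit.** In parallel, on the same samples, run $\mathrm{Fit}(\mathrm{proj}_{\mathcal K_k}\hat\theta_{t_k},\mathcal K_k,\lceil\ell_k^2\rceil)$. Output its iterates as $\hat\theta_t$ for $t_k<t\le t_{k+1}$.

### 3.2 Finite-Sample Analysis

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $S_n\le\log^*n+6$ for every $n\ge1$, and*
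$$\mathbb E\|\hat\theta_n-\theta^*\|^2\le(1+o(1))\frac{G^2\tau}{w^2n}.\tag{2}$$

No learner improves on the order $1/n$ (Lemma 4).

### 3.3 Outline of Technical Proof of Theorem 1

**Step 1. Simulating the auxiliary chain.** The proof in [4] compares the trajectory with an auxiliary chain that follows a frozen policy $\pi_\theta$. The weight $W_t(\theta)$ is the likelihood ratio of that chain over the window. Thus (1) estimates $\bar g(\theta)$ with bias $\mathcal O(\rho^H)$, whether or not $b$ mixes.

**Step 2. A coarse policy suffices.** For $\theta\in\mathcal K_k$, Assumption 1 gives
$$\pi_\theta\le\pi_{\vartheta_k}+\varepsilon_k/|\mathcal A|\le b/(1-\varepsilon_k).\tag{3}$$
The weights of the main fit are therefore at most $1+o(1)$. Knowing $\theta^*$ to accuracy of order $1/\log^3n$ is enough to keep the same policy until time $n$.

**Step 3. Recovering from a bad policy.** An early stage fails with a probability that is large compared with $1/n$ at later times. The pilot handles this by searching all of $\Theta$. Its short window keeps the weights at most $t_{k+1}^{o(1)}$, however inaccurate $\vartheta_k$ is.

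The full proof is in Appendices A and B.

## 4 Lower Bounds on the Switching Cost

Fix any $\gamma\in[0,1)$. Let $\mathcal X=\{0,1\}\times[0,1)$, with states $x=(y,u)$, and let $\mathcal A=\{-1,1\}$. Set
$$\phi(x,a)=a,\qquad r(x,a)=y\mathbf 1\{a=1\},\qquad R=r_{\max}=1.$$
Let $\Gamma$ be the softmax operator $\pi_\theta(a|x)\propto\exp(Q_\theta(x,a)/40)$. The learner knows all of these.

Let $\mathcal C$ consist of all such MDPs for which some probability measure $\nu$ satisfies $\mathsf P(\cdot|x,a)\ge\nu/2$ for all $x,a$. They satisfy Assumptions 1–3 with common constants (Lemma 4). For a given learner, put
$$\mathrm{Err}_n=\sup_{\mathcal C}\mathbb E|\hat\theta_n-\theta^*|^2.$$
For $v\in[\frac14,\frac34]$, let $\mathsf M_v\in\mathcal C$ be the MDP whose states are i.i.d. with law $\mathrm{Bernoulli}(v)\otimes\mathrm{Uniform}[0,1)$, regardless of the actions.

**Theorem 2.** *Suppose that a learner has $\mathrm{Err}_n=\mathcal O\big(n^{-1}\exp((\log n)^{1-a})\big)$ for some $a\in(0,1)$. Then, for Lebesgue-almost every $v$, almost surely in $\mathsf M_v$,*
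$$\inf_{n\ge1}\,(S_n-\log^*n)>-\infty.$$

The hypothesis covers every rate $\operatorname{polylog}(n)/n$. So Theorem 1 is sharp, including the coefficient of $\log^*n$.

The proof has two parts. After $s$ samples, the learner cannot match $\pi_{\theta^*}$ to accuracy $s^{-3}$. A mismatch of size $\varepsilon$ that persists until time $n$ multiplies the worst-case error by $n^{\Omega(\varepsilon^2)}$, because the environment might react to a pattern of length $\Theta(\log n)$ that is typical only under $\pi_{\theta^*}$. A switch must therefore occur between $s$ and $\exp(s^{\mathcal O(1)})$.

**Theorem 3.** *Suppose that the horizon $n$ is known.*

1. *Under Assumptions 1–3, a learner with a single switch, made at time $(\log n)^{\mathcal O(1)}$, attains (2).*
2. *There is an absolute constant $c_1>0$ such that, for all large $n$, every learner that never switches after time $c_1\log n$ has $\mathrm{Err}_n\ge n^{-1+c_1}$. This includes learners that never switch.*

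Finally, consider fitted SARSA with deterministic improvement times $0=s_0<s_1<\cdots$. It draws $A_0$ from $\pi_{\theta_0}$, uses $b_t=\pi_{\theta_{s_k}}$ for $s_k\le t<s_{k+1}$, and outputs the iterates $\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t+\alpha_tg_t(\theta_t))$.

**Theorem 4.** *Let $\gamma=0$ and $\theta_0\in[0,1]$, and let the step sizes $\alpha_t\in[0,1]$ be deterministic. If fitted SARSA has $\mathrm{Err}_n=\mathcal O(1/n)$, then it performs $\Omega(\log n)$ policy improvements by time $n$.*

## 5 Discussion of the Switching Model

We count changes of the policy that acts in the environment. The weighted step still evaluates $\pi_\theta$ on its stored window, which takes $n^{o(1)}$ evaluations per sample. The saving is therefore in deployments and not in arithmetic.

The uniform exploration in Algorithm 1 is needed only because $\pi_\theta$ may vanish. Suppose that $\pi_\theta\ge p_0>0$ on $\Theta$, as for softmax. Then one may take $b=\pi_{\vartheta_k}$ and give $\mathcal K_k$ radius $p_0\varepsilon_k/C$. The inequality $\pi_\theta\le b/(1-\varepsilon_k)$ still holds, and the proof is unchanged, with constants that also depend on $p_0$.

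The results have two limitations. First, the $o(1)$ term in Theorem 1 is uniform over the model class but decays very slowly, and the constants have not been optimized for practice. Second, Theorems 2 and 3(2) use the full generality of the model in [4], where the kernel need not be smooth in the state. They do not apply to a fixed finite state space.

## 6 Conclusion

Learning the SARSA fixed point at the optimal rate requires changing the behavior policy, but only very rarely. One change is necessary and sufficient for a known horizon. Without a known horizon, the number is $\log^*n$ up to an additive $\mathcal O(1)$ term.

# Supplementary Materials

## A Useful Lemmas for Proof of Theorem 1

The first lemma is a standard perturbation bound; compare [4, Lemma 3].

**Lemma 1.** *On $\Theta$, we have $\|\mathsf P_\theta-\mathsf P_{\theta'}\|_1\le\frac{2m|\mathcal A|C}{1-\rho}\|\theta-\theta'\|$. Consequently, $\bar g$ is $c$-Lipschitz.*

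*Proof.* Let $K_\theta$ be the state kernel under $\pi_\theta$, and put $\mu=\mathsf P_\theta(K_\theta-K_{\theta'})$. This signed measure has total mass zero, and $\|\mu\|_1\le|\mathcal A|C\|\theta-\theta'\|$. Telescoping gives $\mathsf P_\theta-\mathsf P_{\theta'}=\sum_{i\ge0}\mu K_{\theta'}^i$. By Assumption 2, $\|\mu K_{\theta'}^i\|_1\le2m\rho^i\|\mu\|_1$, which proves the first claim.

The two action draws add at most $2|\mathcal A|C\|\theta-\theta'\|$ to the $L^1$ distance between the stationary laws of $(Z_t,Z_{t+1})$. Since $g_t$ is bounded and $2$-Lipschitz, the second claim follows. ∎

For the rest of this appendix, consider one run of Fit with deterministic $s,T,H$ and $\mathcal F_s$-measurable $b,\mathcal K,\theta_s$. Suppose that, for constants $\beta\in(0,1]$ and $\omega\ge1$,
$$b\ge\beta,\qquad \pi_\theta\le\omega b\quad\text{for all }\theta\in\mathcal K.$$
We condition on $\mathcal F_s$, write $\mathbb E_s$ for the conditional expectation, and work on the event $\{\theta^*\in\mathcal K\}$. Put
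$$M=\omega^{H+1},\qquad \Phi=HM/\beta,\qquad \tilde g_t(\theta)=W_t(\theta)g_t(\theta),\qquad e_t=\theta_t-\theta^*.$$

**Lemma 2.** *Let $s+H\le t<T$. For every $\mathcal F_{t-H}$-measurable $\theta\in\mathcal K$,*
$$\big\|\mathbb E[\tilde g_t(\theta)|\mathcal F_{t-H}]-\bar g(\theta)\big\|\le2Gm\rho^{H-1}.\tag{4}$$
*For $0\le i\le H$,*
$$\big\|\mathbb E[\tilde g_t(\theta^*)|\mathcal F_{t-i}]\big\|\le MG\kappa_i.\tag{5}$$

*Proof.* Given $\mathcal F_{t-i}$, the law of $Z_{t-i+1},\dots,Z_{t+1}$ is $\prod_j\mathsf P(dx_j|z_{j-1})\,b(a_j|x_j)$. Multiplying by the last $i+1$ ratios in $W_t(\theta)$ replaces $b$ by $\pi_\theta$.

Under the resulting law, the mean of $g_t(\theta)$ has norm at most $G$. If $i\ge1$, then $X_t$ is reached from $X_{t-i+1}$ by $i-1$ steps of $K_\theta$, so this mean is within $2Gm\rho^{i-1}$ of $\bar g(\theta)$.

The product of the remaining ratios is $\mathcal F_{t-i}$-measurable, is at most $M$, and equals $1$ when $i=H$. Both claims follow, using $\bar g(\theta^*)=0$ for (5). ∎

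**Lemma 3.** *For $s<n\le T$, let $I_n=(s+H)^2\|e_s\|^2+cn^2\rho^H$.*

*(a) For $u\ge1$, with conditional probability at least $1-(H+1)e^{-u}$,*
$$n(n-1)\|e_n\|^2\le I_n+c\Phi^2n^{3/2}\sqrt u.$$

*(b) We have $n(n-1)\mathbb E_s\|e_n\|^2\le I_n+c\Phi^2(n-s)$.*

*(c) If $s\ge1$, then*
$$n(n-1)\mathbb E_s\|e_n\|^2\le I_n+\sum_{t=s+1}^{n-1}\Big[\Big(1+\frac Hs\Big)\frac{M^2G^2\tau}{w^2}+c\Phi^2\,\mathbb E_s\|e_t\|+\frac{c\Phi^3}{t}\Big].$$

*Proof.* If $n\le s+H$, then $e_n=e_s$ and the claims are immediate. Assume $n>s+H$, and let $s+H\le t<n$.

**Step 1. Error decomposition.** Define $\Lambda_t(\theta)=\langle\theta-\theta^*,\tilde g_t(\theta)-\bar g(\theta)\rangle$. The projection is nonexpansive and $\|\tilde g_t\|\le MG$ on $\mathcal K$. Assumption 3 therefore gives
$$\|e_{t+1}\|^2\le\frac{t-1}{t+1}\|e_t\|^2+\frac{2\Lambda_t(\theta_t)}{w(t+1)}+\frac{M^2G^2}{w^2(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing yields
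$$n(n-1)\|e_n\|^2\le(s+H)^2\|e_s\|^2+\sum_{t=s+H}^{n-1}\Big[\frac{2t}{w}\Lambda_t(\theta_t)+\frac{M^2G^2}{w^2}\Big].\tag{6}$$

**Step 2. Delaying the iterate.** On $\mathcal K$, each ratio in $W_t$ is at most $\omega$ and is $(C/\beta)$-Lipschitz. Hence $W_t$ is $2C\Phi$-Lipschitz. By Lemma 1, both $\tilde g_t-\bar g$ and $\Lambda_t$ are $c\Phi$-Lipschitz.

An update at a time $j\in[t-H,t-1]$ occurs only if $j\ge H$, and then $j\ge t/2$. Thus
$$\|\theta_t-\theta_{t-H}\|\le\frac{2HMG}{wt}\le\frac{c\Phi}{t}.\tag{7}$$

Let $D_t=\Lambda_t(\theta_{t-H})-\mathbb E[\Lambda_t(\theta_{t-H})|\mathcal F_{t-H}]$. By (4) and (7),
$$t\Lambda_t(\theta_t)\le tD_t+ct\rho^H+c\Phi^2.\tag{8}$$
Substituting (8) into (6) and taking expectations proves (b).

Each $D_t$ is $\mathcal F_{t+1}$-measurable, and $|D_t|\le4MG^2$. Along each residue class of $t$ modulo $H+1$, the variables $tD_t$ are therefore martingale differences. By Azuma's inequality and a union bound, with probability at least $1-(H+1)e^{-u}$,
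$$\sum_t tD_t\le(H+1)\,4nMG^2\sqrt{2nu}.$$
Together with (6) and (8), this proves (a).

**Step 3. The leading term.** The function $\tilde g_t(\theta)-\bar g(\theta)-\tilde g_t(\theta^*)$ is $c\Phi$-Lipschitz and vanishes at $\theta^*$. With $\Delta=\theta_t-\theta_{t-H}$, it follows that
$$\Lambda_t(\theta_t)\le\Lambda_t(\theta_{t-H})+\langle\Delta,\tilde g_t(\theta^*)\rangle+c\Phi\|\Delta\|\big(\|e_t\|+\|\Delta\|\big).\tag{9}$$

For $0\le i<H$, the increment $\theta_{t-i}-\theta_{t-i-1}$ is $\mathcal F_{t-i}$-measurable and has norm at most $MG/(w(t-i))$. Applying (5) to each increment gives
$$t\,\mathbb E_s\langle\Delta,\tilde g_t(\theta^*)\rangle\le\frac{t}{t-H}\,\frac{M^2G^2}{w}\sum_{i\ge0}\kappa_i.$$
Here $t/(t-H)\le1+H/s$. Bound the other two terms of (9) by (4) and (7), and substitute into (6). This proves (c). ∎

## B Proof of Theorem 1

**Step 1. Counting switches.** Switches occur only at $t_1,t_2,\dots$. Let $u_k=(\log t_k)^{1/3}/6$. Since $\log t_8\ge3^7>12^3$, we have $u_8\ge2$. Whenever $u_k\ge2$, the schedule gives $u_{k+1}\ge e^{2u_k}/6\ge e^{u_k}$.

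Also $\log t_k\ge u_k$. Hence $t_{8+j}$ exceeds the $(j+1)$-fold exponential of $1$, and $\log^*t_{8+j}\ge j+2$. For $1\le k\le7$, we have $\log^*t_k\ge2$. In both cases, $t_k\le n$ implies $k\le\log^*n+6$.

**Step 2. The pilot fit.** The schedule satisfies
$$t_{k-1}\le t_k^{1/3},\qquad \log\ell_k=\mathcal O\big((\log t_k)^{1/3}\big).\tag{10}$$
In particular, $\ell_k=t_k^{o(1)}$.

The pilot of stage $k-1$ has $H=\lceil\sqrt{\log t_k}\rceil$. Whatever the value of $\vartheta_{k-1}$, we may take $\omega=1/\beta=|\mathcal A|\log^3t_k$, so that $\Phi=t_k^{o(1)}$. Apply Lemma 3(a) with $n=t_k$ and $u=\sqrt{t_k}$. Except with probability $(H+1)e^{-\sqrt{t_k}}$,
$$\|\vartheta_k-\theta^*\|^2\le c\rho^{\sqrt{\log t_k}}+t_k^{-1/4+o(1)}.$$

By (10), the squared radius of $\mathcal K_k$ is at least $\exp(-\mathcal O((\log t_k)^{1/3}))$, which is eventually larger than this bound. Since $\log t_{k+1}=t_k^{o(1)}$, for all large $k$,
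$$\mathbb P(\theta^*\notin\mathcal K_k)\le t_{k+1}^{-2}.\tag{11}$$

**Step 3. The main fit.** In stage $k$, the main fit has $H=\lceil\ell_k^2\rceil$. By (3), we may take $\omega=1/(1-\varepsilon_k)$ and $\beta=\varepsilon_k/|\mathcal A|$. Thus
$$M=1+o(1),\qquad \Phi=\mathcal O(\ell_k^5)=t_k^{o(1)},\qquad H/t_k\to0,\qquad t_{k+1}^2\rho^H\to0.$$

Let $V_n=n(n-1)\mathbb E\|\hat\theta_n-\theta^*\|^2$, and take $t_k<n\le t_{k+1}$. By (11), the event $\{\theta^*\notin\mathcal K_k\}$ contributes at most $G^2$ to $V_n$. On its complement, the initial projection does not increase the error. Lemma 3(b) gives
$$V_n\le(1+o(1))V_{t_k}+(n-t_k)\,t_k^{o(1)}+c.$$
Apply this also in stage $k-1$, and use $V_{t_{k-1}}\le G^2t_{k-1}^2\le G^2t_k^{2/3}$. We obtain $V_n\le n^{1+o(1)}$, and hence $\mathbb E\|\hat\theta_t-\theta^*\|\le t^{-1/2+o(1)}$.

It follows that the last two terms in the bracket of Lemma 3(c) are $o(1)$ in expectation, uniformly over stage $k$. Therefore
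$$V_n\le(1+o(1))V_{t_k}+(n-t_k)\Big(\frac{G^2\tau}{w^2}+o(1)\Big)+c.$$
Applying this also in stage $k-1$ gives $V_n\le n\,(G^2\tau/w^2+o(1))$, which is (2). ∎

## C Useful Lemmas for Proof of Theorem 2

Write $X_t=(Y_t,U_t)$ and $p(\theta)=\pi_\theta(1|x)=1/(1+e^{-\theta/20})$. On $[-1,1]$, we have $\frac1{81}\le p'\le\frac1{80}$ and $|2p-1|\le\frac1{40}$. Let $\mathbb P_v$ be the law of the history in $\mathsf M_v$, let $\theta_v$ be its fixed point, and let $p_v=p(\theta_v)$. For Bernoulli laws with $v'\in[\frac14,\frac{13}{16}]$, we use
$$\mathrm{kl}(v,v')\le\frac{(v-v')^2}{v'(1-v')}\le7(v-v')^2.\tag{12}$$

**Lemma 4.** *Every MDP in $\mathcal C$ satisfies Assumptions 1–3 with $C=\frac1{80}$, $m=1$ and $\rho=w=\frac12$, and it satisfies Assumption 2 of [4]. Moreover, $\theta^*\in[0,1]$ and $|\bar g(\theta)|\le2|\theta-\theta^*|$ on $\Theta$. For $v,v'\in[\frac14,\frac34]$,*
$$|\theta_v-\theta_{v'}|\ge|v-v'|/4,\qquad |p_v-p_{v'}|\ge|v-v'|/324.\tag{13}$$
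*Finally, every learner has $\sup_v\mathbb E_v|\hat\theta_n-\theta_v|^2\ge c_0/(n+1)$ for an absolute constant $c_0>0$.*

*Proof.* The minorization $\mathsf P\ge\nu/2$ gives the mixing bound. Since $\pi_\theta$ ignores the state,
$$\bar g(\theta)=p(\theta)\mathsf P_\theta(y=1)+\gamma(2p(\theta)-1)^2\theta-\theta.\tag{14}$$
By Lemma 1, $\mathsf P_\theta(y=1)$ is $\frac1{10}$-Lipschitz. So $\theta+\bar g(\theta)$ has Lipschitz constant at most $\frac1{80}+\frac1{10}+\frac3{1600}<\frac12$. Also $\bar g(0)\ge0>\bar g(1)$. This gives $\theta^*\in[0,1]$, Assumption 3 and the bound on $|\bar g|$.

Assumption 2 of [4] requires $A_{\theta^*}+C\lambda<0$, where $\lambda=G|\mathcal A|(2+\lceil\log_\rho\frac1m\rceil+\frac1{1-\rho})$. Here $\lambda=24$ and $A_{\theta^*}=\gamma(2p(\theta^*)-1)^2-1$, so $A_{\theta^*}+C\lambda<-\frac12$.

In $\mathsf M_{v'}$, formula (14) gives $\bar g(\theta_v)=p_v(v'-v)$. Since $p_v\ge\frac12$, this proves (13).

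For the last claim, take $v=\frac12$ and $v'=\frac12+\frac1{4\sqrt{n+1}}$. By (12) and Pinsker's inequality, the two laws on $\mathcal F_n$ are within $\frac12$ in total variation. Their fixed points differ by at least $1/(16\sqrt{n+1})$. Le Cam's two-point argument completes the proof. ∎

For a policy $b$, let $q(b)=\int_0^1b(1|(1,u))\,du$, and write $q_s=q(b_s)$. While a fixed policy $b$ is used in $\mathsf M_v$, the rewards are i.i.d. $\mathrm{Bernoulli}(vq(b))$. The next lemma is the main step in the lower bounds.

**Lemma 5.** *There is an absolute constant $n_0$ such that, for every learner, $n\ge n_0$, $0\le s\le\sqrt n$, $v\in[\frac14,\frac34]$ and $\varepsilon\in(0,\frac12]$,*
$$\mathbb P_v\big(S_n=S_s,\ |q_s-p_v|\ge\varepsilon\big)\le300\,(1+n\,\mathrm{Err}_n)\,n^{-\varepsilon^2/1100}.$$

*Proof.* Call the event $E$, and set
$$H=\lceil\tfrac18\log_2n\rceil,\qquad \xi=e^{-H\varepsilon^2/32},\qquad \delta=n^{-1/2}\xi^{-1/3},\qquad \eta=2^H\delta.$$
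Since $\xi^{1/6}\le n^{-\varepsilon^2/1100}$, it suffices to prove $\mathbb P_v(E)\le300(1+n\mathrm{Err}_n)\xi^{1/6}$. This is trivial if $\xi>\frac18$, so assume $\xi\le\frac18$.

We have $\xi\ge2^{-H}\ge n^{-1/8}/2$, and hence $\eta\le3n^{-1/3}$. Choose $n_0$ so that
$$H\eta\le\tfrac1{16},\qquad s+H+1\le n\xi.\tag{15}$$
Let $\mathcal T$ be the set of binary strings of length $H$ whose average is within $\varepsilon/8$ of $vp_v$.

**Step 1. An environment with hidden memory.** The memory $\zeta_t$ takes values in the set $\mathcal Z$ of binary strings of length at most $H$, and $\zeta_0$ is empty. At each transition, an independent fair coin decides whether the memory is erased. If it is erased, $\zeta_{t+1}$ is empty. Otherwise, $\zeta_{t+1}$ is obtained by appending $r_t$ to $\zeta_t$ and keeping at most the last $H$ symbols. Given the past and $\zeta_t$, draw independently
$$Y_t\sim\mathrm{Bernoulli}\big(v+\eta\mathbf 1\{\zeta_t\in\mathcal T\}\big),\qquad U_t\sim\mathrm{Uniform}[0,1).$$
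Let $\mathbb Q$ be the law obtained by running the learner in this environment, with the memory and the coins unobserved.

**Step 2. Realizing the environment in $\mathcal C$.** Divide $[0,1)$ into $J|\mathcal Z|$ equal cells. Let $\chi:[0,1)\to\mathcal Z$ be constant on cells and assign $J$ cells to each string. Modify Step 1 by drawing $U_t$ uniformly from $\chi^{-1}(\zeta_t)$.

Now $\zeta_t=\chi(U_t)$ is a function of the state, so this is an MDP. It belongs to $\mathcal C$, with $\nu$ the law of the state after an erasure. Because $\pi_\theta$ ignores the state, its fixed point $\theta'$ depends on neither $\chi$ nor $J$.

The law of the history and the memory up to time $n$ has density
$$\prod_{t=0}^n|\mathcal Z|\,\mathbf 1\{\chi(U_t)=\zeta_t\}$$
with respect to $\mathbb Q$. Average this density over a uniformly random $\chi$. Under $\mathbb Q$, the points $U_0,\dots,U_n$ almost surely lie in distinct cells for all large $J$. The labels of $n+1$ distinct cells become independent and uniform as $J\to\infty$, so the averaged density tends to $1$ almost surely.

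By Scheffé's lemma, the averaged law tends to $\mathbb Q$ in total variation. Markov's inequality in each MDP then gives
$$\mathbb Q(|\hat\theta_n-\theta'|\ge x)\le\mathrm{Err}_n/x^2\qquad\text{for all }x>0.\tag{16}$$

**Step 3. The fixed point moves.** Run the new MDP in stationarity under $\pi_{\theta_v}$. With probability $2^{-H}$, none of the last $H$ transitions is an erasure. Given this event and the past, each of the corresponding $H$ rewards has conditional mean within $\eta$ of $vp_v$. Their joint law is therefore within $H\eta$ in total variation of $\mathrm{Bernoulli}(vp_v)^{\otimes H}$.

By Hoeffding's inequality, the stationary probability of $\{\zeta\in\mathcal T\}$ is at least
$$2^{-H}(1-2\xi-H\eta)\ge\tfrac{11}{16}\,2^{-H}.$$
By (14), the mean direction of the new MDP at $\theta_v$ is at least $\frac{11}{16}p_v\delta\ge\delta/3$. Lemma 4 gives
$$|\theta'-\theta_v|\ge\delta/6.\tag{17}$$

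**Step 4. The change is hard to detect on $E$.** Define a frozen learner that agrees with the given one on $A_0,\dots,A_s$. Afterwards, it always uses $b_s$ if $|q_s-p_v|\ge\varepsilon$, and otherwise it always plays $-1$. In both cases, its final policy $b$ satisfies $|q(b)-p_v|\ge\varepsilon$.

Let $\mathbb P_v^\circ$ and $\mathbb Q^\circ$ be its laws on $\mathcal F_n$ in the two environments. Regard $E$ as a set of histories, defined by the original learner's rules. Along each history in $E$, the two learners use the same action probabilities. Hence $\mathbb P_v^\circ=\mathbb P_v$ and $\mathbb Q^\circ=\mathbb Q$ on subsets of $E$.

Let $f_t=\mathbf 1\{t\ge H,\ (r_{t-H},\dots,r_{t-1})\in\mathcal T\}$. Then
$$\mathbb Q^\circ(Y_t=1|\mathcal F_{t-1})=v+\eta f_t\psi_t,$$
where, for $t\ge H$, $\psi_t$ is the conditional probability that none of the last $H$ transitions was an erasure.

The corresponding $H$ coins are independent of $\mathcal F_{t-H}$ and $\zeta_{t-H}$. Fix any values of these coins and of $\zeta_{t-H}$. The conditional likelihood of the observations at times $t-H+1,\dots,t-1$, relative to $\mathbb P_v^\circ$, then lies in $[(1-4\eta)^H,(1+4\eta)^H]$. By Bayes' formula and (15),
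$$\psi_t\le2^{-H}\Big(\frac{1+4\eta}{1-4\eta}\Big)^H\le2\cdot2^{-H}.$$

Under $\mathbb P_v^\circ$, given $\mathcal F_s$, the rewards after time $s$ are i.i.d., with mean at distance at least $\varepsilon/4$ from $vp_v$. Hoeffding's inequality gives $\mathbb E_v^\circ f_t\le\xi$ for $t>s+H$.

The conditional laws of $U_t$ and $A_t$ are the same in the two environments. The chain rule, (12) and (15) therefore yield
$$\mathrm{KL}(\mathbb P_v^\circ\|\mathbb Q^\circ)\le28\delta^2\sum_{t=0}^n\mathbb E_v^\circ f_t\le28\delta^2(s+H+1+n\xi)\le56\,\xi^{1/3}.$$
By Pinsker's inequality, $d_{TV}(\mathbb P_v^\circ,\mathbb Q^\circ)\le6\xi^{1/6}$.

**Step 5. Combining the bounds.** By (17), $\hat\theta_n$ is at distance at least $\delta/12$ from $\theta_v$ or from $\theta'$. Using Step 4 and (16),
$$\begin{aligned}
\mathbb P_v(E)&\le\mathbb P_v\big(|\hat\theta_n-\theta_v|\ge\tfrac\delta{12}\big)+\mathbb Q\big(|\hat\theta_n-\theta'|\ge\tfrac\delta{12}\big)+6\xi^{1/6}\\
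&\le288\,n\,\mathrm{Err}_n\,\xi^{2/3}+6\xi^{1/6}.
\end{aligned}$$
This proves the lemma. ∎

## D Proof of Theorem 2

**Step 1. The policy cannot be too accurate.** In $\mathsf M_v$, we can write $q_s=F(\mathbf Y,\Xi)$, where $\mathbf Y=(Y_0,\dots,Y_s)$. Here $\Xi$ collects the seed, the $U_t$ and the uniform variables used to draw actions. It is independent of $\mathbf Y$, and its law does not depend on $v$.

By (13), for each number $q$, the set $\{v:|q-p_v|<\varepsilon\}$ has measure at most $648\varepsilon$. Grouping strings by their number of ones gives the standard bound $\sum_{\mathbf y}\sup_v\mathbb P_v(\mathbf Y=\mathbf y)\le s+2$. Conditioning on $\Xi$ and summing over $\mathbf y$, we obtain
$$\int_{1/4}^{3/4}\mathbb P_v(|q_s-p_v|<\varepsilon)\,dv\le648\,\varepsilon\,(s+2).$$
With $\varepsilon=s^{-3}$, the right side is summable in $s$. By Fubini's theorem and the Borel–Cantelli lemma, for almost every $v$, almost surely,
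$$|q_s-p_v|\ge s^{-3}\quad\text{for all large }s.\tag{18}$$

**Step 2. Every long interval contains a switch.** Let $k=7/a$ and $n(s)=\lceil\exp(s^k)\rceil$. For large $s$, Lemma 5 and the hypothesis give
$$\mathbb P_v\big(S_{n(s)}=S_s,\ |q_s-p_v|\ge s^{-3}\big)=\mathcal O\Big(\exp\big(2s^{k-7}-s^{k-6}/1100\big)\Big).$$
This is summable because $k>7$. Together with (18), it shows that, for almost every $v$, almost surely $S_{n(s)}>S_s$ for all $s\ge\sigma_0$, where $\sigma_0$ is finite and random. We may take $\sigma_0\ge2(k+1)$.

**Step 3. Counting.** Define $\sigma_{j+1}=n(\sigma_j)$, so that $S_{\sigma_j}\ge j$. The numbers $x_j=\sigma_j^{k+1}$ satisfy
$$\log x_{j+1}\le(k+1)(\sigma_j^k+1)\le x_j.$$
Hence $\log^*\sigma_j\le j+\log^*x_0$. For $\sigma_j\le n<\sigma_{j+1}$, we conclude that
$$S_n\ge j\ge\log^*n-1-\log^*x_0.\qquad∎$$

## E Proof of Theorem 3

**Part 1.** Put
$$\iota=\min\Big\{\frac19,\ \frac{\log(1/\rho)}{16\log|\mathcal A|}\Big\},\qquad s=\big\lceil(\log n)^{7/\iota}\big\rceil,$$
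and take $n$ large enough that $s<n$. Use the uniform policy until time $s$, and run $\mathrm{Fit}(0,\Theta,h)$ with $h=\lceil\log s/(16\log|\mathcal A|)\rceil$. Here $\omega=1/\beta=|\mathcal A|$, so $\Phi^2\le ch^2s^{1/8}$.

Apply Lemma 3(a) with $u=\sqrt s$. For large $n$, with probability at least $1-n^{-2}$, the last iterate $\vartheta$ satisfies
$$\|\vartheta-\theta^*\|^2\le cs^{-\iota}\le c(\log n)^{-7}.$$

At time $s$, switch to $(1-\varepsilon)\pi_\vartheta+\varepsilon/|\mathcal A|$ with $\varepsilon=(\log n)^{-3}$. Run $\mathrm{Fit}(\vartheta,\mathcal K,H)$ until time $n$, where
$$\mathcal K=\{\theta\in\Theta:\|\theta-\vartheta\|\le\varepsilon/(C|\mathcal A|)\},\qquad H=\lceil\log^2n\rceil.$$
For large $n$, we have $\mathbb P(\theta^*\notin\mathcal K)\le n^{-2}$. Also $M=1+o(1)$, $\Phi=\mathcal O(\log^5n)$ and $H/s\to0$.

On $\{\theta^*\in\mathcal K\}$, Lemma 3(b) gives
$$\sum_{t=s+1}^{n-1}\mathbb E_s\|e_t\|\le c\big(s\log n+n\rho^{H/2}+\Phi\sqrt n\big)\le n^{1/2+o(1)}.$$
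Since $I_n=o(n)$, Lemma 3(c) yields (2).

**Part 2.** Let $\varepsilon=1/1296$, $c_1=\varepsilon^2/3300$ and $s=\lfloor c_1\log n\rfloor$. By (13), $q_s$ is at distance at least $\varepsilon$ from $p_{1/4}$ or from $p_{3/4}$.

The event $\{Y_0=\dots=Y_s=0\}$ has probability at least $4^{-s-1}$ under both $\mathbb P_{1/4}$ and $\mathbb P_{3/4}$. Given this event, $q_s$ has the same law under both. Thus, for one of these two values of $v$,
$$\mathbb P_v(|q_s-p_v|\ge\varepsilon)\ge4^{-s}/8.$$
Since $S_n=S_s$, Lemma 5 gives $1+n\,\mathrm{Err}_n\ge n^{(3-\log4)c_1}/2400$. As $3-\log4>1$, the claim follows for large $n$. ∎

## F Proof of Theorem 4

Work in $\mathsf M_v$, and write $e_t=\theta_t-\theta_v$. With $\gamma=0$, the update is $\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_tr_t\in[0,1]$, and $\theta_v=vp_v$.

Let $s=s_k<n\le s_{k+1}$, where $s_{k+1}=\infty$ if $s_k$ is the last improvement time. Then $\theta_n$ is a deterministic convex combination of $\theta_s,r_s,\dots,r_{n-1}$. Let $a_0$ and $a_1$ be the weights of $\theta_s$ and $r_s$, and let $a_2=1-a_0-a_1$. We have
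$$\mathbb E_v[e_n|\mathcal F_s]=D+a_1(r_s-\theta_v),\qquad D=a_0e_s+a_2v\big(p(\theta_s)-p_v\big).$$
The two terms of $D$ have the same sign, and $vp'\ge1/324$. Thus $|D|\ge(1-a_1)|e_s|/324$. Since $|e_s|\le1$ and $|r_s-\theta_v|\le1$,
$$\|e_n\|_{L^2}\ge\|e_s\|_{L^2}/324-2a_1.$$

The variable $D$ is $\mathcal F_{s-1}$-measurable, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{s-1}$, the reward $r_s$ is Bernoulli with mean in $[\frac18,\frac12]$, so its variance is at least $\frac1{16}$. Hence $\|e_n\|_{L^2}\ge a_1/4$.

Combining the two bounds gives $\|e_s\|_{L^2}\le2916\,\|e_n\|_{L^2}$ for every $v$. By Lemma 4,
$$\mathrm{Err}_n\ge\frac{c_0}{2916^2\,(s_k+1)}\qquad\text{for }s_k<n\le s_{k+1}.$$
If $\mathrm{Err}_n=\mathcal O(1/n)$, then every $s_{k+1}$ is finite and $s_{k+1}=\mathcal O(s_k+1)$. The improvement times therefore grow at most geometrically, so $\Omega(\log n)$ of them occur by time $n$. ∎
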